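# Bin Packing with Fragmentable Items: Free Space and Approximation Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Bin Packing with Fragmentable Items, $N$ items must be placed in $M\le N$ given bins using as few fragments as possible. We ask how much free space is needed for this problem to be approximable arbitrarily well. Sizes and capacities are integers, $C$ is the largest of them, and $F$ is the total capacity minus the total size. Unless P = NP, for a constant $K\ge1$ the best polynomial-time ratio on instances with $F\ge KC$ lies between $1+\Omega(1/K)$ and $1+O(1/\sqrt K)$. Hence a guarantee on $F/C$ yields an approximation scheme if it tends to infinity, however slowly, and does not if it is constant. The lower bound holds for identical bins with $C\le N^{1+\gamma}$, for any fixed $\gamma>0$. In contrast, for $C=O(N)$ we give a polynomial-time approximation scheme that needs no free space.

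## 1 Introduction

Bin packing problems in which items may be cut arise in circuit design [2] and in network scheduling [3]. LeCun, Mautor, Quessette and Weisser [1] studied the version Min-FIBP, where the bins are given and the number of fragments is minimized. They gave a $\frac65$-approximation for identical bins. They also observed that the free space can be filled with items of size 1, so that the bins may be assumed exactly full.

This filling preserves optimal solutions, but it changes the objective value and so does not preserve approximation ratios. It also hides a difference between the two applications of [1]. When accounts are settled there is no free space, whereas an optical network may well have a few spare wavelengths. We therefore ask: *how much free space makes the number of fragments easy to approximate?*

Assume $N\ge M$. Let $F$ be the free space and $C$ the largest size or capacity. The answer has three parts.

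- No constant number of spare bins is enough. For fixed $K\ge1$ and $\gamma>0$, a ratio $1+\Omega_\gamma(1/K)$ is NP-hard on instances with identical bins, $F\ge KC$ and $C\le N^{1+\gamma}$ (Theorem 1).
- Any unbounded number is enough. If $F\ge KC$, a ratio $1+O(1/\sqrt K)$ is achievable, even with unequal capacities (Theorem 2).
- If $C=O(N)$, there is a polynomial-time approximation scheme (PTAS) whatever the free space, again with unequal capacities (Theorem 3).

The second part adapts classical grouping. The first and the third are the main contributions.

For $F=0$, the problem is also known as minimum common integer partition and as pure fixed-charge transportation with uniform costs. It is APX-hard [5], and the best published ratio we know is $\frac65+\varepsilon$ [6], [7]. The earlier schemes we know enlarge the bins, add bins [4], or bound the number of items or bins [7].

Two hardness results are close to ours. Wang [8] proves a constant gap for identical bins with $F=0$, and uses Behrend-type padding to keep the capacity small. The new feature of Theorem 1 is thus the free space. The preprint [9] shows that it is NP-hard to avoid all cuts even with a constant number of additional bins. That statement separates no cut from one cut, whereas we need linearly many cuts. On the other hand, our free space belongs to the instance and is also available to the optimum.

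Section 2 fixes the notation, proves the lower bound and establishes the properties used later. Section 3 gives the two algorithms. Section 4 lists what remains open.

## 2 Fragmentable Items and Free Space

### 2.1 Presentation of the problem

An instance has $N$ items of sizes $s_i$ and $M$ bins of capacities $c_j$, all positive integers. As in the approximation results of [1], **we assume $N\ge M$ throughout**. We write

$$C=\max(\max_i s_i,\ \max_j c_j),\qquad F=\sum_jc_j-\sum_is_i\ \ge0 .$$

A packing divides the items into fragments and assigns them to bins without exceeding any capacity. An uncut item counts as one fragment. The least number of fragments is $\mathrm{OPT}\ge N$. All our algorithms are deterministic.

### 2.2 Complexity

**Theorem 1.** *For every $\gamma>0$ there is $c>0$ such that, for every integer $K\ge1$, it is NP-hard to distinguish $\mathrm{OPT}=N$ from $\mathrm{OPT}\ge(1+c/K)N$. This holds on instances with identical bins of capacity $C\le N^{1+\gamma}$, no item larger than a bin, and $F\ge KC$.*

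A free space of order $C$ lets a typical bin waste about $C/N$. Counting waste therefore distinguishes only $O(N)$ classes of sizes, too few for the usual encodings. However, finer digits still act in one direction, because a bin cannot overflow. We exploit them by a convexity argument in the spirit of Behrend [12], which is enough to wire an algebraic expander. The use of expanders to enforce consistency comes from [13], and the two kinds of element items come from the reduction to 4-Partition in [14].

**The source problem.** Consider 3-dimensional matching with three classes of $q$ elements, each element lying in at least one and at most $B_0$ triples. There are constants $B_0$ and $\varepsilon_0>0$ for which it is NP-hard to distinguish instances with a perfect matching from those where every matching has at most $(1-\varepsilon_0)q$ triples ([10]; see also [7, Theorem 10]).

Let $D$ be the number of triples, so $q\le D\le B_0q$. We may assume $D$ large. Number the triples, and the elements of each class, from 0. Triple $u$ has elements $u_1,u_2,u_3$.

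**Positions.** Fix $d\ge2$ such that $m=2d+1$ satisfies $2/m<\gamma$. Put $Q=D^d$ and $S=Q^2$. A *position* is $x=(u,a,b)$, where $u$ is a triple and $a,b\in\mathbb Z_Q$. Writing $a$ and $b$ in base $D$, we view $x$ as an integer vector in $\{0,\dots,D-1\}^m$. There are $DS=D^m$ positions.

Let $r_1,r_2,r_3$ replace $a$ by $-a$, $2b-a$, $2b+1-a$ respectively. Let $r_4,r_5,r_6$ replace $b$ by $-b$, $2a-b$, $2a+1-b$. All operations are modulo $Q$. Let $\pi_j(x)$ be the digit vector of $(u,b)$ for $j\le3$, and of $(u,a)$ for $4\le j\le6$. Put $\pi_{j+6}=\pi_j$.

**Property 1.** *For $\Gamma\subseteq\mathbb Z_Q^2$, let $\kappa(\Gamma)=\min(|\Gamma|,S-|\Gamma|)$. Then $\kappa(\Gamma)\le10\sum_{j=1}^6|r_j(\Gamma)\setminus\Gamma|$.*

*Proof.* The maps $r_2r_1$, $r_3r_1$, $r_5r_4$, $r_6r_4$ and their inverses define the 8-regular Margulis graph. Its second eigenvalue is at most $5\sqrt2$ [11, Section 8]. So at least $\frac12(8-5\sqrt2)\kappa(\Gamma)\ge0.4\,\kappa(\Gamma)$ edges leave $\Gamma$. Since $|rr'(\Gamma)\setminus\Gamma|\le|r(\Gamma)\setminus\Gamma|+|r'(\Gamma)\setminus\Gamma|$, there are at most $4\sum_j|r_j(\Gamma)\setminus\Gamma|$ such edges. □

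**Items.** Each *small item* has a type, a vector in $\mathbb Z^m$ and an integer correction. In the table, $\sigma\in\{0,1\}$, $1\le i\le12$, $1\le j\le6$ and $1\le l\le3$. Further, $x=(u,a,b)$ is a position, $v$ is an element of class $l$, and $\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors.

| Item | Copies | Vector | Correction |
|---|---|---|---|
| $z(x)$ | 1 | $-12x-u\mathbf e_1$ | $-12\Vert x\Vert^2-u^2$ |
| $p_i^\sigma(x)$ | 1 | $x$ | $\Vert x\Vert^2$ |
| $w_i^\sigma(x)$ | 1 | $-x$ | $\Vert\pi_i(x)\Vert^2$ |
| $g_j(x)$ | 1 | $x+r_j(x)$ | $-2\Vert\pi_j(x)\Vert^2$ |
| $t^\sigma(u)$ | $S$ | $u\mathbf e_1$ | $u^2$ |
| $h(u)$ | $S$ | $-(u,u_1,u_2,u_3,0,\dots,0)$ | $-u^2$ |
| $y_l^1(v)$ | $S$ | $v\mathbf e_{l+1}$ | 0 |
| $y_l^0(v)$ | $(\deg v-1)S$ | $v\mathbf e_{l+1}$ | 0 |

The type of an item is its name without the argument, so there are 64 types. The *patterns* are the following sets of types:

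$$V^\sigma=\{z,p_1^\sigma,\dots,p_{12}^\sigma,t^\sigma\},\qquad W_j^\sigma=\{g_j,w_j^\sigma,w_{j+6}^\sigma\},$$

$$A_i^\sigma=\{p_i^{1-\sigma},w_i^{1-\sigma}\},\qquad E^\sigma=\{h,t^{1-\sigma},y_1^\sigma,y_2^\sigma,y_3^\sigma\}.$$

For each pattern we create items called *keys*: $qS$ of them if $\sigma=1$, and $(D-q)S$ if $\sigma=0$. For every type, the number of small items equals the number of keys whose pattern contains that type.

**Sizes.** Put $\delta=\varepsilon_0/(155B_0)$ and fix an integer $\mu\ge\max(400,96/\delta)$. Number the types by $\tau=0,\dots,63$, and set

$$\theta_\tau=16^{65}+16^\tau,\quad R=200D,\quad U=\mu mD^2,\quad H=16^{65}UR^m,\quad C=32H.$$

A small item with type $\tau$, vector $\xi$ and correction $\varphi$ has size

$$U\Big(\theta_\tau R^m+\sum_{i=1}^m\xi_iR^{i-1}\Big)+\varphi .$$

A key of pattern $P$ has size $C-UR^m\sum_{\tau\in P}\theta_\tau-\lambda_P$. Here $\lambda_P=2mD^2$ for the patterns $A_i^\sigma$, and $\lambda_P=0$ otherwise. We add $KC/U$ *fillers* of size $C-U$. There is one bin of capacity $C$ for each key and each filler.

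We have $|\xi_i|\le13D$ and $|\varphi|\le13mD^2$. So small items have sizes strictly between $H$ and $2H$, and the room beside a key is less than $15H$.

The vectors of all small items sum to zero, and their corrections sum to $\sum_x\sum_{i=1}^{12}(\|x\|^2+\|\pi_i(x)\|^2)$. The $\lambda_P$ of all keys sum to $24mD^2\cdot DS$. Consequently

$$F=KC+F_0,\qquad 0\le F_0\le24mD^2\cdot DS. \tag{1}$$

Call a bin *tight* if it holds an uncut key, holds no fragment of a cut item, and has less than $U/2$ unused space.

**Property 2.** *Besides its key, a tight bin contains exactly one small item of each type in the key's pattern. Moreover:*

- *for $V^\sigma$, the items $z$ and $p_i^\sigma$ have a common position $(u,a,b)$, and the last item is $t^\sigma(u)$;*
- *for $W_j^\sigma$, the two $w$-items are $w_j^\sigma(x)$ and $w_{j+6}^\sigma(r_j(x))$ for some $x$;*
- *for $A_i^\sigma$, the two items have the same position;*
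- *for $E^\sigma$, the arguments are $u,u,u_1,u_2,u_3$ for some triple $u$.*

*Proof.* The other items in the bin are small, and there are at most 14 of them. The unused space is $UI+\lambda_P-\sum\varphi$, where $I$ is the integer collecting all the type and vector terms. Since $|\lambda_P-\sum\varphi|\le184mD^2<U/2$, tightness gives $I=0$ and $\sum\varphi\le\lambda_P$.

Each coordinate of the sum of the vectors has absolute value at most $182D<R$. Reading $I=0$ modulo $R,R^2,\dots,R^m$ shows that this sum is zero. The base 16 digits of the remaining equation identify the types. The claims for $A_i^\sigma$ and $E^\sigma$ follow at once.

For $V^\sigma$, let the items be $z(x)$, $p_i^\sigma(x_i)$ and $t^\sigma(u')$. Then $\sum_i x_i+u'\mathbf e_1=12x+u\mathbf e_1$, which gives

$$0\ge\sum\varphi=\sum_i\|x_i-x\|^2+(u'-u)^2 .$$

For $W_j^\sigma$, let the items be $w_j^\sigma(x)$, $w_{j+6}^\sigma(x')$ and $g_j(x'')$. Then $x+x'=x''+r_j(x'')$. In particular $\pi_j(x)+\pi_j(x')=2\pi_j(x'')$, so

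$$0\ge\sum\varphi=\|\pi_j(x)-\pi_j(x'')\|^2+\|\pi_j(x')-\pi_j(x'')\|^2 .$$

The three projections are thus equal. By the remaining digits, the moving coordinates ($a$ or $b$) of $x$ and $x'$ have the same sum as those of $x''$ and $r_j(x'')$. Modulo $Q$, this sum depends only on the common projection. Hence $x'=r_j(x)$. □

*Proof of Theorem 1.* Suppose there is a perfect matching. For each position $x=(u,a,b)$, let $\sigma=1$ if $u$ is in the matching and $\sigma=0$ otherwise. Place each of the following sets beside a key of the corresponding pattern:

- $z(x)$, all the $p_i^\sigma(x)$, and $t^\sigma(u)$;
- for each $j$, the items $g_j(x)$, $w_j^\sigma(x)$, $w_{j+6}^\sigma(r_j(x))$;
- for each $i$, the items $p_i^{1-\sigma}(x)$, $w_i^{1-\sigma}(x)$;
- $h(u)$, $t^{1-\sigma}(u)$, and the three $y_l^\sigma(u_l)$.

In each set the vectors sum to zero and the corrections to at most $\lambda_P$, so the set fits. Every small item and key is used once, and each filler has its own bin. Thus $\mathrm{OPT}=N$.

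Suppose now that every matching has at most $(1-\varepsilon_0)q$ triples, and consider a packing with $N+X$ fragments. Let $Y$ be the number of keys that are not in tight bins.

We first bound $Y$ from above. At most $X$ items are cut, and their fragments meet at most $2X$ bins. Keys and fillers are larger than $C/2$, so all but $3X$ of them lie uncut in bins with no fragment of a cut item. Each such filler is alone and leaves $U$ unused. The other bins therefore leave at most $F_0+3XU$ unused in total. By (1),

$$Y\le3X+\frac{F_0+3XU}{U/2}\le9X+\frac\delta2DS. \tag{2}$$

We next bound $Y$ from below. Call a small item *loose* if it is not in a tight bin. By the count of types, at most $14Y$ items are loose. Let $\Gamma_u$ be the set of positions with first coordinate $u$ at which there is a tight $V^0$-bin.

Suppose $x\in\Gamma_u$ and $r_j(x)\notin\Gamma_u$. As $p_j^0(x)$ is in a $V^0$-bin, the item $w_j^0(x)$ is not in a tight $A$-bin. So it is loose, or it shares a tight $W$-bin with $w_{j+6}^0(r_j(x))$. In the second case $p_{j+6}^0(r_j(x))$ lies in neither a tight $A$-bin nor a tight $V$-bin, so it is loose. Different pairs $(x,j)$ give different loose items. Property 1 then yields $\sum_u\kappa(\Gamma_u)\le140Y$.

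Let $f_u$ count the tight $E^1$-bins of triple $u$, and let $o_u$ count the loose copies of $t^0(u)$. Then $|\Gamma_u|+f_u+o_u=S$. If $f_u\le S/2$, we have both $f_u\le S-|\Gamma_u|$ and $f_u\le|\Gamma_u|+o_u$, so $f_u\le\kappa(\Gamma_u)+o_u$. The triples with $f_u>S/2$ form a matching, because each $y_l^1(v)$ has only $S$ copies. Therefore

$$qS-Y\le\sum_uf_u\le(1-\varepsilon_0)qS+154Y .$$

This gives $Y\ge\delta DS$, and then $X\ge\delta DS/18$ by (2).

Finally, $D^m\le N=O_\gamma(KD^m)$ and $C=O_\gamma(D^{m+2})$. So the reduction is polynomial, $X\ge cN/K$ for some $c=c(\gamma)>0$, and $C\le N^{1+\gamma}$ for large $D$. □

### 2.3 Some properties

The symbols of the reduction are now free for reuse. We first extend the blocks of [1] to instances with free space.

**Definition 1.** *The* elements *are the $n=N+M$ items and bins. A bin has value $c_j$ and an item has value $-s_i$. A* block *is a nonempty set of elements of nonnegative total value, and this total is its* waste. *A family of disjoint blocks is* admissible *if its total waste is at most $F$. The largest size of an admissible family is $b^*$.*

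**Property 3.** *$\mathrm{OPT}=n-b^*$. An admissible family of $b$ blocks yields, in polynomial time, a packing with at most $n-b$ fragments.*

*Proof.* Given a packing, join each item to the bins holding its fragments. The components form an admissible family, and a graph with $b$ components has at least $n-b$ edges. Conversely, the elements outside an admissible family, if any, form one more block. Filling the bins of a block $B$ one after another creates at most $|B|-1$ fragments. □

The next four properties serve only in Section 3.2. The first is a variant of Green's arithmetic removal lemma [19] in which one deletion works for all target sums. Its proof uses the layered graph of Král', Serra and Vena [20].

We need Szemerédi's regularity lemma in the following form [21, Section 2.1]. A pair $(X,Y)$ is *$\rho$-regular* if any two subsets of $X$ and $Y$ of relative sizes at least $\rho$ have edge density within $\rho$ of that of $(X,Y)$. Every partition of the vertex set $V$ of a graph into $s$ parts can be refined into at most $T(\rho,s)$ parts so that $\sum|X||Y|$, taken over the irregular pairs, is at most $\rho|V|^2$.

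**Property 4.** *For $j\ge3$ and $\zeta>0$ there is $c>0$ with the following property. From any $A_1,\dots,A_j\subseteq\mathbb Z_q$ one can delete at most $\zeta q$ values each, so that every sum $a_1+\dots+a_j$ of remaining values has at least $cq^{j-1}$ representations in the original $A_1\times\dots\times A_j$.*

*Proof.* Take $j+1$ copies of $\mathbb Z_q$ as layers $0,\dots,j$. For $a\in A_t$, join $u$ in layer $t-1$ to $u+a$ in layer $t$. Put $\alpha=\min(\frac12,\frac\zeta{6j})$ and $\rho=\alpha/(j+1)^2$. Refine the layers into at most $T$ parts by the regularity lemma. Mark an edge between parts $X$ and $Y$ in each of these cases:

- $(X,Y)$ is irregular or has density below $\alpha$;
- $X$ or $Y$ has fewer than $\alpha q/T$ vertices;
- one end of the edge is adjacent to less than a fraction $\alpha$ of the part containing the other end.

Each case marks at most $2\alpha q^2$ edges between two consecutive layers. Delete $a$ from $A_t$ if at least $q/j$ of its $q$ edges are marked. This deletes at most $6j\alpha q\le\zeta q$ values.

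Remaining values $a_1,\dots,a_j$ define $q$ disjoint paths, one of which has no marked edge. Call it $u_0,\dots,u_j$, with $u_t$ in part $X_t$. Let $S_1$ be the set of neighbours of $u_0$ in $X_1$, so that $|S_1|\ge\alpha|X_1|$. For $2\le t<j$, let $S_t$ consist of the vertices of $X_t$ with at least $\frac\alpha2|S_{t-1}|$ neighbours in $S_{t-1}$. Regularity gives, by induction, $|S_t|\ge(1-\rho)|X_t|\ge\alpha|X_t|$.

Since $j\ge3$, the vertex $u_j$ has at least $(\alpha-\rho)|X_{j-1}|$ neighbours in $S_{j-1}$. Walking back from $u_j$ through $S_{j-1},\dots,S_1$, we have at least $\alpha^3q/(2T)$ choices at each of $j-1$ steps. Each walk extends to $u_0$ and gives a different representation. □

It follows that disjoint sets of at least three small integers can be spread fractionally so that no two elements stay tied together.

**Property 5.** *Fix positive integers $k,L,\Lambda$ and $\varepsilon,\eta>0$, and let $n$ be large. Consider at most $n$ elements with integer values in $[-\Lambda n,\Lambda n]$, no value occurring more than $L$ times. Let $\mathcal B$ partition them into sets of 3 to $k$ elements. Call a set $A$ of these elements a* substitute *for $B\in\mathcal B$ if it has the same cardinality and sum. There are nonnegative weights on these pairs $(B,A)$, of total at least $|\mathcal B|-3\varepsilon n$, such that:*

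- *each $B$ carries weight at most 1;*
- *the substitutes containing a given element weigh at most 1;*
- *the substitutes containing two given elements weigh at most $\eta$.*

*Proof.* Maximizing the total weight is a linear program. Its dual minimizes $\sum w_B+\sum y_v+\eta\sum z_{uv}$ over nonnegative variables satisfying

$$w_B+y(A)+\sum_{\{u,v\}\subseteq A}z_{uv}\ge1\quad\text{for all }(B,A).$$

In an optimal dual solution, $y_v\le1$ and $\sum z_{uv}\le n/\eta$. Give $v$ the colour $\lfloor ky_v/\varepsilon\rfloor$.

Put $q=2k\Lambda n+1$, so that sums of at most $k$ values are equal whenever they agree modulo $q$. For every sequence of 3 to $k$ colours, apply Property 4 to the corresponding sets of values. The number of sequences is bounded, so a small constant $\zeta$ ensures that at most $\varepsilon n/L$ values are ever deleted. All but $\varepsilon n$ sets of $\mathcal B$ avoid these values.

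Let $B$ be such a set, with $j$ elements. At least $cq^{j-1}$ sequences of values have the colours and the sum of $B$. At most $k^2q^{j-2}$ of them repeat a value. Fix one representative element for each occurring colour and value. For large $n$ we obtain at least $cq^{j-1}/2$ ordered substitutes $A$, each with $y(A)\le y(B)+\varepsilon$.

Two given elements lie in at most $k^2q^{j-3}$ of these substitutes. So in one of them the variables $z_{uv}$ sum to at most $2k^2n/(c\eta q^2)\le\varepsilon$. Its constraint gives $w_B+y(B)\ge1-2\varepsilon$. Summing over these disjoint sets $B$, the dual value is at least $|\mathcal B|-3\varepsilon n$. □

We now turn to rounding. Fix $k$. A *fractional matching* $x$ on a vertex set $W$ gives nonnegative weights to *edges*, which are sets of 1 to $k$ vertices, so that every *load* $x(v)=\sum_{e\ni v}x_e$ is at most 1. Its total weight is $|x|$. We write $x(u,v)$ and $x(u,v,w)$ for the weight of the edges containing the given distinct vertices. The *codegree* is $\max x(u,v)$.

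**Property 6.** *Let $x$ have codegree at most $\eta$. Let $p\in[0,1]^W$ satisfy $p_v\ge x(v)$ for all $v$, and let $0<\beta<1$. There is a polynomial $\Phi$, computable in polynomial time, such that:*

1. *$\Phi(p)\ge|x|-\beta|W|$;*
2. *on $[0,1]^W$, its second partial derivatives have absolute value at most $\theta=5k\eta\beta^{-2k-1}$;*
3. *for any $Z\subseteq W$, one can compute a fractional matching on the edges of $x$ inside $Z$, with weight at least $\Phi(\mathbf 1_Z)-\beta|W|$ and codegree at most $\eta\beta^{-k}$.*

*Proof.* Delete the edges containing a vertex with $p_v<\beta$, which loses at most $\beta|W|$. With the remaining edges, put $\tilde x_e=x_e/\prod_{v\in e}p_v$ and

$$D_v(z)=\sum_{e\ni v}\tilde x_e\prod_{u\in e\setminus\{v\}}z_u,\qquad \Phi(z)=\sum_e\tilde x_e\prod_{u\in e}z_u-\frac1\beta\sum_v\big(D_v(z)-D_v(p)\big)^2 .$$

Statement 1 is immediate.

On the cube we have $|D_v-D_v(p)|\le\beta^{-k}$. For distinct indices, $|\partial_aD_v|\le\beta^{-k}x(a,v)$ and $|\partial_a\partial_bD_v|\le\beta^{-k}x(a,b,v)$. These derivatives vanish when two indices coincide. Also $\sum_vx(a,v)x(b,v)\le k\eta$ and $\sum_vx(a,b,v)\le k\eta$. So the second derivatives of the sum of squares are bounded by $4k\eta\beta^{-2k}$. Those of the first sum are bounded by $\eta\beta^{-k}$. This gives statement 2.

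For statement 3, give each edge $e\subseteq Z$ the weight $\tilde x_e$. The load of $v\in Z$ is then $D_v(\mathbf 1_Z)$, while $D_v(p)\le1$. Decreasing weights until all loads are at most 1 loses at most $\sum_v|D_v(\mathbf 1_Z)-D_v(p)|$. We conclude with $|t|\le\beta+t^2/\beta$. □

By Taylor's formula, a random move $\Delta$ of mean zero that stays in the cube satisfies

$$\mathbb E\,\Phi(z+\Delta)\ge\Phi(z)-\theta\,\mathbb E\|\Delta\|_1^2. \tag{3}$$

The next property is the Frankl–Rödl–Pippenger theorem in Kahn's form [22]; see [23] for an earlier deterministic algorithm. We include a short proof of the version we need.

**Property 7.** *For all $k$ and $\varepsilon>0$ there is $\eta>0$ such that, given a fractional matching $x$ of codegree at most $\eta$, one can find $|x|-\varepsilon|W|$ or more disjoint edges of $x$ in polynomial time.*

*Proof.* Assume $\varepsilon<1$. Put $\alpha=\varepsilon/(4k)$, $\lambda_0=0$ and $\lambda_{r+1}=\alpha(1-k\alpha)+(1-\alpha)\lambda_r$. We show by induction on $r$ that, for every $\zeta\in(0,1)$ and all small enough $\eta$, one can find at least $\lambda_r|x|-\zeta|W|$ disjoint edges. This suffices, as $\lambda_r\to1-\varepsilon/4$ and $|x|\le|W|$. The case $r=0$ is trivial.

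For variables $t_e\in[0,1]$, define

$$z_v(t)=\prod_{e\ni v}(1-t_e),\qquad G(t)=\sum_et_e-\sum_{\{e,f\}}t_et_f,$$

where the last sum is over pairs of distinct intersecting edges. Start at $t=\alpha x$. Then $G(t)\ge\alpha(1-k\alpha)|x|$, and $p=z(t)$ satisfies $p_v\ge1-\alpha x(v)\ge(1-\alpha)x(v)$. Apply Property 6 to $(1-\alpha)x$ and $p$, with $\beta=\zeta/4$.

Set each $t_e$ in turn to whichever of 0 and 1 makes $G(t)+\lambda_r\Phi(z(t))$ larger. Both $G$ and $z$ are affine in $t_e$. Choosing 1 with probability $t_e$ would move $z$ by a mean-zero $\Delta$ with $\mathbb E\|\Delta\|_1^2\le k^2t_e$. By (3), our choices lose at most $\theta k^2|W|$ in total.

Among the edges with $t_e=1$, delete one from each intersecting pair. At least $G(t)$ remain. Now $z(t)$ is the indicator of a set $Z$ that avoids them. Apply statement 3 of Property 6 to $Z$, and then the induction hypothesis with $\zeta/4$. Altogether we obtain at least

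$$\lambda_{r+1}|x|-(2\beta+\theta k^2+\zeta/4)|W|$$

disjoint edges. For small $\eta$ we have $\theta k^2\le\zeta/4$, which completes the induction. □

## 3 Approximation algorithms

### 3.1 Many spare bins

The first algorithm, $\mathcal G_k$, uses the grouping and rounding of [15], [16], with groups of constant size. It pays for the grouping by giving up the most wasteful blocks.

1. Sort the elements by nondecreasing value. Cut the list into groups $G_1,\dots,G_t$ of $k$ elements, the last possibly smaller. Let $l_j$ and $h_j$ be the least and greatest values in $G_j$.
2. A *configuration* is a nonempty multiset of at most $k$ group indices whose $l_j$ have nonnegative sum. Its cost is the sum of its $h_j$.
3. Find an optimal vertex of the following linear program: maximize the total weight of configurations, using each index $j$ at most $|G_j|$ times, at total cost at most $F$.
4. Round the weights down and replace the indices by distinct elements of their groups. This gives an admissible family, to which we apply Property 3.

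**Theorem 2.** *For every fixed integer $k\ge1$, Min-FIBP has a polynomial-time $(1+8/k)$-approximation on instances with $N\ge M$ and $F\ge4k^2C$.*

*Proof.* Take an admissible family of $b^*$ blocks. Remove the blocks with more than $k$ elements, of which there are at most $n/k$. Then remove the $\lceil n/k\rceil$ most wasteful blocks, or all blocks if fewer remain. The total waste is now at most $F-F/k\le F-4kC$. Finally remove the blocks meeting $G_{t-1}\cup G_t$, of which there are at most $2k$.

Replace every remaining element of $G_j$ by the index $j+1$. The blocks become configurations, and no index is overused. The total cost exceeds the total waste by at most $k\sum_j(h_{j+1}-l_j)\le4kC$. This is therefore a feasible solution of the linear program.

A vertex has at most $t+1\le n/k+2$ nonzero weights. Hence $\mathcal G_k$ finds at least $b^*-3n/k-2k-3$ blocks. If $n\ge k(2k+3)$, the loss is at most $4n/k\le8\,\mathrm{OPT}/k$. Smaller instances are solved by enumeration. □

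**Corollary 1.** *Assume P ≠ NP and let $f\ge0$ be nondecreasing. Min-FIBP restricted to $N\ge M$ and $F\ge f(N)\,C$ has a PTAS if and only if $f$ is unbounded.*

*Proof.* If $f$ is bounded, apply Theorem 1. Otherwise, for each $k$, the instances with $F<4k^2C$ have bounded $N$ and can be solved by enumeration. Theorem 2 handles the others. □

### 3.2 Linear capacities need no free space

The core of the second scheme is the following result.

**Property 8.** *Fix $\Lambda$ and $\varepsilon>0$. Consider $n$ elements with integer values in $[-\Lambda n,\Lambda n]$, and let $\nu$ be the largest number of disjoint nonempty zero-sum sets. One can find at least $\nu-\varepsilon n$ such sets in polynomial time.*

The plan follows the packing theorem of Haxell and Rödl for dense graphs [17]: spread an optimal solution, then round it. Repeated values are an obstacle, because a set with exactly two elements of rare values may be impossible to spread. We handle these sets with the matching polytope. Kahn and Kayll [18] combined this polytope with a codegree condition for covering problems. Our way of merging matchings is taken from Chekuri, Vondrák and Zenklusen [24].

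*Proof.* It suffices to reach $\nu-16\varepsilon n$ for small rational $\varepsilon$ and integer $\Lambda$. Put $k=\lceil1/\varepsilon\rceil$. Choose $\eta\le1$ so small that Property 7 applies with error $\varepsilon$ to codegree $\eta\varepsilon^{-k}$, and that $\theta=5k\eta\varepsilon^{-2k-1}$ satisfies $12k^3\theta\le\varepsilon$. Choose an integer $R\ge\max(k/\eta,\,12k^3/\varepsilon)$. Instances with $n$ below a constant are solved by enumeration.

A value $h$ is *heavy* if its multiplicity $m_h$ is at least $R^2$. There are at most $n/R^2$ heavy values. The elements with other values are *light*. A *template* is a set of light elements together with a multiset of heavy values, having 1 to $k$ members in all and sum zero. It is a *link* if it has exactly two light elements.

**Step 1: the linear program.** Give nonnegative weights $y$ to the links and $x$ to the other templates. Maximize $|x|+|y|$ subject to the following constraints:

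- each light element is used with total weight at most 1;
- each heavy value $h$ is used at most $m_h$ times, counting weights and repetitions;
- any two light elements lie together in $x$-weight at most $\eta$;
- $y$ belongs to the matching polytope of the multigraph on the light elements whose edges are the links.

This program can be solved in polynomial time, and $y$ can be written in polynomial time as a convex combination of matchings [25].

Its value is at least $\nu-4\varepsilon n$. To see this, take an optimal family and discard its sets with more than $k$ elements, of which there are at most $\varepsilon n$. Each set with at most two light elements contributes weight 1 to its template. Apply Property 5, with $L=R^2$, to the light parts of the other sets. Complete each substitute with the heavy values of the set it replaces. All four constraints hold.

Round the coefficients of the convex combination down to multiples of $2^{-T}$, and give the remainder to the empty matching. For a polynomially large $2^T$ this loses at most $\varepsilon n$. So we may assume that $y$ is the average of $2^T$ matchings and that

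$$|x|+|y|\ge\nu-5\varepsilon n .$$

**Step 2: copies of heavy values.** Let $d_h$ be the amount of $h$ used by $x$, and create $\lceil d_h\rceil+R$ formal copies of $h$. Let $W$ consist of the light elements and these copies, so that $|W|\le2n$.

Spread the $x$-weight of each template uniformly over all ways of replacing its heavy values by distinct copies. This turns $x$ into a fractional matching on $W$. Conditioned on containing any other given vertex, such a choice contains a given copy with probability at most $k/R\le\eta$. So the codegree is at most $\eta$.

Let $p_v$ be 1 minus the $y$-load of $v$ if $v$ is light, and let $p_v=1$ if $v$ is a copy. Let $\Phi$ be given by Property 6 with $\beta=\varepsilon$.

**Step 3: merging the matchings.** *Breaking* a link replaces it by two *stubs*, one for each of its light elements. One of the stubs keeps the heavy values. Links and stubs are *pieces*, and a *selection* is a set of pieces with disjoint light elements. We maintain a list of selections, initially the $2^T$ matchings. For the current list, let:

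- $\pi$ be the average number of links;
- $z_v$ be the fraction of selections that do not cover $v\in W$;
- $g_h$ be the average use of the heavy value $h$, with initial value $g_h^0$.

We follow the potential

$$\Psi=\pi+\Phi(z)-\|g-g^0\|_2^2/R .$$

Initially $z=p$, so $\Psi\ge\nu-7\varepsilon n$.

When the list has $2^i$ selections, with $i\ge1$, group them in pairs and put $\ell=ki^2$. In each pair, join pieces from the two selections if they share a light element. This graph consists of paths and cycles and has at most $2n$ vertices. Break every $\ell$-th piece along each component, skipping the ends of paths. After at most $2n/\ell$ breaks, every component has at most $2\ell$ pieces. There are still at most $2n$ pieces. Each break lowers $\pi$ by $2^{-i}$ and leaves $z$ and $g$ unchanged.

On each component, we can make the two selections agree by copying the pieces of either one into the other. The two options move $(\pi,z,g)$ by opposite vectors. If the component has $s$ pieces, the moves of $z$ and of $g$ each have $\ell_1$-norm at most $ks2^{-i}$. We take the better option. By (3), it lowers $\Psi$ by at most $(\theta+1/R)k^2s^24^{-i}$. Within one pair, $\sum s^2\le4\ell n$.

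Once the selections of every pair agree, we keep one from each pair, which changes no average. Over all levels, $\Psi$ decreases by at most

$$\sum_{i\ge1}\Big(\frac n{ki^2}+2\big(\theta+\tfrac1R\big)k^3\,i^22^{-i}\,n\Big)\le\frac{2n}k+12k^3\big(\theta+\tfrac1R\big)n\le4\varepsilon n .$$

We end with one selection. It has $\pi$ links and leaves a set $Z\subseteq W$ uncovered, with

$$\pi+\Phi(\mathbf 1_Z)-\|g-g^0\|_2^2/R\ \ge\ \nu-11\varepsilon n. \tag{4}$$

**Step 4: completion.** Properties 6 and 7 give at least $\Phi(\mathbf 1_Z)-4\varepsilon n$ disjoint edges inside $Z$. With the $\pi$ links, they form a family of templates whose light elements are disjoint.

This family uses a heavy value $h$ at most $g_h+\lceil d_h\rceil+R$ times. Since $g_h^0+d_h\le m_h$, the excess over $m_h$ is at most

$$|g_h-g_h^0|+R+1\le(g_h-g_h^0)^2/R+3R .$$

The total excess is thus at most $\|g-g^0\|_2^2/R+\varepsilon n$. We remove it by deleting at most one template per unit of excess. The heavy values can then be replaced by distinct actual elements. By (4), at least $\nu-16\varepsilon n$ disjoint zero-sum sets remain. □

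**Theorem 3.** *For every fixed $\Lambda$, Min-FIBP has a PTAS on instances with $N\ge M$ and $C\le\Lambda N$. The capacities may differ and the free space is arbitrary.*

*Proof.* Given $\varepsilon$, put $k=\lceil8/\varepsilon\rceil$. If $F\ge4k^2C$, use Theorem 2.

Otherwise $F\le4k^2\Lambda N$. As in [1], add $F$ elements of value $-1$. Each admissible family can be completed by these elements into equally many disjoint zero-sum sets. Conversely, every nonempty zero-sum set contains a bin, so deleting the added elements from disjoint zero-sum sets leaves an admissible family of the same size. Hence $\nu=b^*$.

The number of elements lies between $N$ and $(2+4k^2\Lambda)N$. Property 8, with error $\varepsilon/(2+4k^2\Lambda)$, gives at least $b^*-\varepsilon N$ blocks. Property 3 turns them into a packing with at most $\mathrm{OPT}+\varepsilon N\le(1+\varepsilon)\mathrm{OPT}$ fragments. □

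When $F=0$, items and bins play symmetric roles. Theorem 3 therefore also gives a PTAS for the minimum common integer partition of two multisets whose entries are at most a constant times their total number.

## 4 Conclusion

For instances with at least as many items as bins, we have determined when a guarantee on the free space makes Min-FIBP approximable arbitrarily well. Unless P = NP, an unbounded number of spare bins is necessary and sufficient, even for identical bins with $C\le N^{1+\gamma}$. For $C=O(N)$, no free space is needed. Because it relies on the regularity lemma, this last scheme is only of theoretical interest.

Three questions remain. The first is the exact order of the best ratio with $K$ spare bins, between $1+\Omega(1/K)$ and $1+O(1/\sqrt K)$. The second is where, between $C=O(N)$ and $C=N^{1+\gamma}$, free space becomes necessary. The third is whether a constant gap survives when $K$ extra bins are given to the algorithm but not to the optimum.

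## References

[1] B. LeCun, T. Mautor, F. Quessette, M.-A. Weisser, Bin packing with fragmentable items: Presentation and approximations, Theoretical Computer Science 602, 2015.

[2] C. A. Mandal, P. P. Chakrabarti, S. Ghose, Complexity of fragmentable object bin packing and an application, Computers & Mathematics with Applications 35, 1998.

[3] N. Menakerman, R. Rom, Bin packing with item fragmentation, WADS, 2001.

[4] H. Shachnai, T. Tamir, O. Yehezkely, Approximation schemes for packing with item fragmentation, Theory of Computing Systems 43, 2008.

[5] X. Chen, L. Liu, Z. Liu, T. Jiang, On the minimum common integer partition problem, ACM Transactions on Algorithms 5, 2008.

[6] W. Tong, G. Lin, An improved approximation algorithm for the minimum common integer partition problem, ISAAC, 2014.

[7] Y. Chen, S. Li, Z. Liang, Complexity and approximation algorithms for fixed charge transportation problems, arXiv:2504.18037, 2025.

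[8] H. Wang, The approximation complexity of minimum-entropy and concave-cost couplings, arXiv:2612.12535, 2026.

[9] OpenAI, Additive hardness and unbounded configuration gaps in bin packing, preprint, github.com/openai/math, 2026.

[10] E. Petrank, The hardness of approximation: Gap location, Computational Complexity 4, 1994.

[11] S. Hoory, N. Linial, A. Wigderson, Expander graphs and their applications, Bulletin of the AMS 43, 2006.

[12] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proceedings of the National Academy of Sciences 32, 1946.

[13] C. H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, Journal of Computer and System Sciences 43, 1991.

[14] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[15] W. Fernandez de la Vega, G. S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time, Combinatorica 1, 1981.

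[16] N. Karmarkar, R. M. Karp, An efficient approximation scheme for the one-dimensional bin-packing problem, FOCS, 1982.

[17] P. E. Haxell, V. Rödl, Integer and fractional packings in dense graphs, Combinatorica 21, 2001.

[18] J. Kahn, P. M. Kayll, Fractional v. integral covers in hypergraphs of bounded edge size, Journal of Combinatorial Theory A 78, 1997.

[19] B. Green, A Szemerédi-type regularity lemma in abelian groups, with applications, Geometric and Functional Analysis 15, 2005.

[20] D. Král', O. Serra, L. Vena, A combinatorial proof of the removal lemma for groups, Journal of Combinatorial Theory A 116, 2009.

[21] Y. Zhao, Graph Theory and Additive Combinatorics, Cambridge University Press, 2023.

[22] J. Kahn, A linear programming perspective on the Frankl–Rödl–Pippenger theorem, Random Structures & Algorithms 8, 1996.

[23] D. A. Grable, Nearly-perfect hypergraph packing is in NC, Information Processing Letters 60, 1996.

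[24] C. Chekuri, J. Vondrák, R. Zenklusen, Multi-budgeted matchings and matroid intersection via dependent rounding, SODA, 2011.

[25] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
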